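# One Mismatched Metric Nearly Matches Every Bounded-Complexity Decoder on a Finite-Input Memoryless Channel

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The statistical support vector machine and the mismatched decoder both replace an intractable log-likelihood by a tractable score, which is summed over the observations. We ask how much is lost by this additive form, compared with arbitrary rules of bounded complexity.

Consider a memoryless channel with $M$ inputs whose outputs are bit strings. Given $s,N,L$ and $\varepsilon$, we prove that there is a single-letter metric, of circuit size $s\cdot\mathrm{poly}(M,N,L,1/\varepsilon)$, with the following property. For *every* code of length at most $N$, the mismatched decoder has error probability at most $1+\varepsilon$ times that of *any* decoding circuit of size $s$, plus $e^{-L}$. The metric depends on the channel but not on the code. The size bound concerns the metric, not the search over codewords. We also prove the following:

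(i) The same metric serves for any joint law of a finite label and an input word. This covers bitwise decoding, composite tests, and classification of hidden processes.

(ii) If the likelihood ratios of the channel are bounded by $\kappa$, the term $e^{-L}$ can be removed, and the metric can be learned from $\mathrm{poly}(s,M,N,\kappa,1/\varepsilon)$ examples. No bound on training time is claimed.

(iii) The result fails for list decoding with long lists, where a metric serving all codes can require size exponential in $M$.

## I. INTRODUCTION

Suppose that a word $\boldsymbol x=(x_1,\dots,x_n)$ over a finite alphabet $\mathsf X$ is observed through a memoryless channel. The outputs $Z_t$ are independent given the word, and $Z_t$ has distribution $\pi^{x_t}$. The observer must name a label attached to the word, such as a message, one bit of a message, or the hypothesis under which the word was generated. The optimal rule is built from the likelihoods of the individual letters. When each output is an image or a waveform, these likelihoods may be infeasible to compute.

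For two hypotheses, the statistical SVM of Huang, Unnikrishnan, Meyn, Veeravalli and Surana [1], [2] retains the form of the likelihood ratio test,

$$\phi(Z_1^n)=\mathbb I\Big\{\frac1n\sum_{t=1}^n f(Z_t)\ge c\Big\},\tag{1}$$

and selects $f$ from a tractable class. Their analysis is for i.i.d. data, and they name channel coding as a direction for further work. The analogue of (1) in coding is the mismatched decoder, which maximizes $\sum_t f_{x_t}(Z_t)$ over the codebook [3]–[5].

This theory takes the additive form as given. However, the form is justified by the factorization of the likelihood, and that justification is lost when the likelihood is unavailable. A circuit that examines the whole block might find information that no tractable single-letter score can see. The best score might also change from one code to the next.

We show that neither effect is significant, provided that the score is allowed a polynomial increase in complexity. Up to a prescribed block length, one score comes within a factor $1+\varepsilon$ and an additive term $e^{-L}$ of every bounded-complexity rule, on every code. The cost is polynomial in $L$, so the comparison remains meaningful when errors are exponentially small. It is also polynomial in $M=|\mathsf X|$, and independent of the number of codewords.

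A reduction to tests between two hypotheses meets two obstacles:

(i) Scores chosen separately for each pair of letters need not be differences of a single vector $(f_x)$. We construct a consistent vector by descent on a potential. The descent direction at each output is the voltage in an electrical network on $\mathsf X$.

(ii) There may be exponentially many pairs of words, so a union bound can lose an exponential factor. We instead bound the total discrepancy by a geometric series, each term of which is proportional to the error of the competing rule.

Trained single-letter scores are widely used inside sequence decoders [6], [7]. Merhav [8] constructs a decoder that competes with a class of metrics, up to a subexponential factor and on average over a random code. Here the code is arbitrary, and the competitor need not use a metric.

The closest results come from complexity-theoretic regularity and multicalibration [9], [10]. Marcussen, Putterman and Vadhan [11] characterize efficient testing between two product distributions; see also Dwork and Tankala [12] and Steinberger and Zhang [13]. These results have an additive error, with overhead polynomial in its inverse. The overhead is therefore exponential at the error probabilities of interest here. Geier [14] obtains logarithmic overhead, but for an upper bound on distinguishing advantage. Computational Stein exponents are studied through regularized quantities in [15].

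Hu and Vadhan [16] show that full multicalibration can require size exponential in the number of labels, and that calibration against restricted tests avoids this cost. We use that idea, which also underlies decision calibration [17]. The last step of our proof follows the loss outcome indistinguishability argument of [18]. Our contribution is a *relative-error* guarantee, at polynomial cost, for all codes simultaneously.

## II. DECISION RULES OF BOUNDED COMPLEXITY

### A. Notation

Let $|\mathsf X|=M\ge2$, and let $\{\pi^x:x\in\mathsf X\}$ be probability measures on a measurable space $\mathsf Z$. We write $\mu(h)=\int h\,d\mu$ and $P_{\boldsymbol x}=\pi^{x_1}\otimes\cdots\otimes\pi^{x_n}$.

A *prior* of length $n$ is a probability mass function $w$ on $\mathsf A\times\mathsf X^n$, where $\mathsf A$ is any finite set of labels. The pair $(A,\boldsymbol X)$ is drawn from $w$, and then $Z_1^n$ is drawn from $P_{\boldsymbol X}$. A measurable rule $\phi\colon\mathsf Z^n\to\mathsf A$ has error probability

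$$\mathcal E_w(\phi)=\mathsf P\{\phi(Z_1^n)\ne A\}.$$

A code corresponds to the case in which $\boldsymbol X$ is a function of $A$.

A *metric* is a measurable map $p\colon\mathsf Z\to(0,\infty)^{\mathsf X}$ taking finitely many values. Its scores are $f_x=\log p_x$. Define

$$Q_a(z_1^n)=\sum_{\boldsymbol x}w(a,\boldsymbol x)\prod_{t=1}^np_{x_t}(z_t),\qquad Q=\sum_aQ_a .$$

The *mismatched rule* is $\phi^{\rm MM}_w=\arg\max_aQ_a$, with ties resolved by a fixed order. For a code with equally likely messages this is the usual mismatched decoder. For the repetition code with two words it is the test (1), with $f=f_1-f_0$.

A *section* of $\phi$ is a function

$$z\mapsto\mathbb I\{\phi(z_1,\dots,z_{t-1},z,z_{t+1},\dots,z_n)=a\},$$

in which $t$, $a$ and the other observations are fixed. Let $\Psi$ be any family of measurable $\{0,1\}$-valued functions on $\mathsf Z$ that contains the constant $1$. We call $\phi$ a *$\Psi$-rule* if all of its sections lie in $\Psi$.

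A *circuit over $\Psi$* is a Boolean circuit whose input bits are $\psi_1(z),\dots,\psi_m(z)$, for some $\psi_i\in\Psi$. Its size counts inputs, gates and outputs. Its outputs may encode rational numbers.

### B. Near-optimality of the mismatched rule

**Theorem 2.1:** *There is an absolute constant $c$ with the following property. For any channel and family $\Psi$ as above, any integers $N,L\ge1$, and any $\varepsilon\in(0,1)$, there is a metric $p$, computed by a circuit over $\Psi$ of size at most $(MNL/\varepsilon)^c$, such that*

$$\mathcal E_w(\phi_w^{\rm MM})\le(1+\varepsilon)\,\mathcal E_w(\phi)+e^{-L}\tag{2}$$

*for every $n\le N$, every prior $w$ of length $n$, and every $\Psi$-rule $\phi$.*

No absolute continuity or moment condition is imposed on the channel. The proof is given in Sec. III.

If the outputs are bit strings, every section of a circuit of size $s$ has a circuit of size $O(s)$. Taking these circuits for $\Psi$ gives the statement in the abstract. By averaging, (2) also holds against randomized circuits.

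The theorem bounds the cost of evaluating $p$. The mismatched rule is itself efficient when $Q_a$ can be maximized efficiently, for example for a code with a small trellis or a test between two hidden Markov models. For a general code this maximization may be hard.

The comparison can also be made word by word.

**Proposition 2.2:** *Let $p$ be the metric of Theorem 2.1, let $\phi$ be a $\Psi$-rule of length $n\le N$, and let $\Xi\subset\mathsf A\times\mathsf X^n$ be non-empty. There is a randomized rule $\phi^*$, which is a finite mixture of rules $\phi_w^{\rm MM}$ with $w$ supported in $\Xi$, such that*

$$P_{\boldsymbol x}\{\phi^*\ne a\}\le(1+\varepsilon)P_{\boldsymbol x}\{\phi\ne a\}+e^{-L}\qquad\text{for all }(a,\boldsymbol x)\in\Xi .$$

*Proof:* Since $p$ takes finitely many values, there are only finitely many such rules $\phi_w^{\rm MM}$. Consider the zero-sum game in which one player selects $(a,\boldsymbol x)\in\Xi$ and the other selects one of these rules, say $\phi'$. The payoff to the first player is

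$$P_{\boldsymbol x}\{\phi'\ne a\}-(1+\varepsilon)P_{\boldsymbol x}\{\phi\ne a\}-e^{-L}.$$

By (2), each mixed strategy $w$ of the first player has a reply with non-positive payoff. The minimax theorem completes the proof. ∎

For a code, this controls the maximal error probability. For $\mathsf A=\{0,1\}$ and $\Xi=\mathsf A\times\mathsf X^n$, it controls both kinds of error under every law of the input word. It thus applies to Neyman–Pearson, composite and robust tests whose hypotheses are arbitrary sets of input laws.

### C. Learning the metric

**Proposition 2.3:** *Suppose that $\pi^x\le\kappa\pi^y$ for all $x,y$, where $\kappa\ge2$ is a known integer, and that $\Psi$ is countable with VC dimension $d$. Let $N\ge1$ and $\varepsilon,\zeta\in(0,1)$. There is a procedure that uses*

$$\mathrm{poly}(M,N,\kappa,1/\varepsilon)\,\big(1+d+\log(1/\zeta)\big)$$

*independent examples from each $\pi^x$, and returns a metric computed by a circuit over $\Psi$ of size $\mathrm{poly}(M,N,\kappa,1/\varepsilon)$. With probability at least $1-\zeta$, this metric satisfies*

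$$\mathcal E_w(\phi_w^{\rm MM})\le(1+\varepsilon)\,\mathcal E_w(\phi)$$

*for every prior $w$ of length at most $N$ and every $\Psi$-rule $\phi$.*

For circuits of size $s$ we have $d=O(s\log s)$. Hence polynomially many examples suffice, even when the errors being compared are far too rare to observe. The proof is in Sec. III-D.

Some assumption on the channel is needed here. Take $\mathsf X=\{0,1\}$ and $\pi^x=(1-u)\delta_x+u\delta_{2+(x\oplus b)}$, with $b$ an unknown bit. Error-free decoding is possible, but learning $b$ requires on the order of $1/u$ examples.

### D. List decoding

Theorem 2.1 does not extend to arbitrary loss functions. A decoder with list size $k$ errs if the true word is missing from its list. The mismatched list decoder returns the $k$ words of largest metric, with ties resolved by a fixed order.

**Proposition 2.4:** *For $1\le k<M$ there is a channel with $M$ inputs and outputs in $\{0,1\}^{M+1}$ such that:*

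(i) *Every set of $k+1$ letters, used as a code of length one with a uniform prior, has an error-free decoder with list size $k$ and circuit size $O(M)$.*

(ii) *Any metric whose mismatched list decoder has error at most $e^{-2M}$ on all of these codes has circuit size $\Omega\big(\binom M{k+1}/M\big)$.*

*Proof:* Let $\chi$ assign a bit to each $(k+1)$-subset of $\mathsf X$. On input $x$ the channel outputs $(S,b)$, where $S$ is a uniformly chosen $(k+1)$-subset containing $x$. The bit $b$ equals $\chi(S)$ if $x$ is the first element of $S$, equals $1-\chi(S)$ if $x$ is the second, and is uniform otherwise.

Consider the code $S_0$. If $S\ne S_0$, the decoder can omit any element of $S_0\setminus S$. If $S=S_0$, the single stored bit $\chi(S_0)$ tells it which of the first two elements is impossible. This proves (i).

At the output $(S_0,0)$ exactly one element of $S_0$ is impossible. Omitting any other element causes an error with probability at least $2^{-M}/M>e^{-2M}$. A metric as in (ii) therefore determines $\chi$. There are $2^{\binom M{k+1}}$ choices of $\chi$, and $2^{O(s\log s)}$ circuits of size $s$, so (ii) holds for some $\chi$. ∎

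For $k=\lfloor M/2\rfloor$ the lower bound is exponential in $M$.

## III. BALANCED METRICS

### A. Reduction to two lemmas

Given a metric $p$, define

$$\rho^x(dz)=\frac{\pi^x(dz)}{p_x(z)},\qquad C_{xy\lambda}=\frac{\sqrt\lambda\,p_xp_y}{p_x+\lambda p_y},\qquad U=\max_{x,y}\rho^x\big(\sqrt{p_xp_y}\big),$$

where $\lambda>0$. Taking $x=y$ shows that $U\ge1$. If $p$ were the vector of true likelihoods, all of the measures $\rho^x$ would coincide. We require this only against a restricted class of tests.

Let $\mathcal H_r$ be the class of functions $\psi(z)\,\mathbb I\{p(z)\in G\}$, where $\psi\in\Psi$ and $G\subset\mathbb R^{\mathsf X}$ is defined by at most $r$ affine inequalities, strict or not. The metric is *$(r,\delta,\tau)$-balanced* if

$$\big|(\rho^x-\rho^y)(C_{xy\lambda}h)\big|\le\delta\big[(\rho^x+\rho^y)(C_{xy\lambda})+\tau\big]\tag{3}$$

for all $x\ne y$, all $\lambda>0$ and all $h\in\mathcal H_r$.

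The following observation is used repeatedly.

**(F)** Suppose that $g$ is a ratio of two affine functions of $p(z)$, with positive denominator and $0\le g\le1$. If $h\in\mathcal H_r$, then $gh=\int_0^1\mathbb I\{g>u\}h\,du$ is an average of members of $\mathcal H_{r+1}$.

**Lemma 3.1:** *For integers $r,J\ge1$ and $\delta\in(0,1)$, there is an $(r,\delta,2^{-J})$-balanced metric with $U\le75M^2J^2$, computed by a circuit over $\Psi$ of size $\mathrm{poly}(M,r,J,1/\delta)$.*

**Lemma 3.2:** *Let $\varepsilon\in(0,1)$, $r=\lceil4M/\varepsilon\rceil+1$, $\delta=\varepsilon/(96MN)$ and $\tau\ge0$. If $p$ is $(r+1,\delta,\tau)$-balanced, then*

$$\mathcal E_w(\phi_w^{\rm MM})\le(1+\varepsilon)\,\mathcal E_w(\phi)+\tau(MU)^N$$

*for every prior $w$ of length at most $N$ and every $\Psi$-rule $\phi$.*

Theorem 2.1 follows on choosing $J=O(L+N\log(MNL))$ so that $2^{-J}(75M^3J^2)^N\le e^{-L}$.

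### B. Construction of the metric

*Proof of Lemma 3.1:* Set $\tau=2^{-J}$ and

$$B=25M^2J^2,\qquad k=\lceil\log_2(2B/\tau)\rceil,\qquad\beta=\frac\delta{4k},$$

$$K=\lceil4B/\beta\rceil,\qquad T=k+3K+J+\lceil\log_2(2/\delta)\rceil .$$

*1) The potential:* Order $\mathsf X$, and form a graph on it with one edge $e=(x,y,j)$ for each $x<y$ and each integer $|j|\le T$. For this edge write $C_e=C_{xy4^j}$ and $u_e=\log(4^jp_y/p_x)$. With $\ell(u)=\log(1+e^u)$, define

$$\mathcal L_e=2^{-j}\pi^x(\ell(u_e))+2^j\pi^y(\ell(-u_e)),$$

$$m_e=2^{-j}\pi^x(\ell'(u_e))+2^j\pi^y(\ell'(-u_e)).$$

The two terms of $m_e$ equal $\rho^x(C_e)$ and $\rho^y(C_e)$. Since $0\le\ell''\le\ell'\le\ell$, we have $m_e\le\mathcal L_e$ and $\ell(u+v)\le e^{|v|}\ell(u)$. Taylor's formula then gives

$$\ell(u+v)\le\ell(u)+v\ell'(u)+v^2\ell(u),\qquad|v|\le1.\tag{4}$$

Let $\omega$ be the piecewise linear function interpolating $\omega(2^i-1)=i$ for $i=0,1,\dots$. Put $\Theta(v)=v+\omega(v/\tau)$, and define

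$$\Phi=\sum_e\Theta(\mathcal L_e),\qquad c_e=\Theta'(\mathcal L_e),$$

using the right derivative. The function $\Theta$ is concave and vanishes at zero, and $\omega'(v)\ge1/(1+v)$. Hence

$$c_e\ge\frac1{\mathcal L_e+\tau},\qquad\sum_e\mathcal L_e\le\sum_ec_e\mathcal L_e\le\Phi.\tag{5}$$

We start from $p\equiv1$. Then

$$\mathcal L_e\le(2|j|+2)2^{-|j|}\le\min(2,\;4\cdot2^{-|j|/2}).$$

For a fixed pair $x<y$ these losses sum to at most $14$. Also $\omega(v)\le\min(v,\log_2(1+v))$. Thus each term $\omega(\mathcal L_e/\tau)$ with $|j|\le2J$ is at most $J+2$, and the remaining terms sum to at most $20$. The pair contributes at most $34+(4J+1)(J+2)\le49J^2$, so initially $\Phi\le B$.

*2) The descent step:* Suppose that $\Phi\le B$. Suppose also that some edge $e_0=(x_0,y_0,j_0)$ and some $h\in\mathcal H_{r+1}$, defined using the current metric, satisfy

$$\big|(\rho^{x_0}-\rho^{y_0})(C_{e_0}h)\big|>\beta(\mathcal L_{e_0}+\tau).\tag{6}$$

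Let $\sigma\in\{-1,1\}$ be the sign of the quantity inside the absolute value.

For each $z$, regard the graph as an electrical network with conductances $c_eC_e(z)>0$. Let $V=V(z)\in\mathbb R^{\mathsf X}$ be the unique solution of $V_{y_0}=0$ and

$$\sum_{e\ni x}c_eC_e\,(V_x-V_{x(e)})=c_{e_0}C_{e_0}\big(\mathbb I\{x=x_0\}-\mathbb I\{x=y_0\}\big),\qquad x\in\mathsf X,\tag{7}$$

where $x(e)$ is the other end of $e$. The maximum principle [19] gives $0\le V_x\le V_{x_0}$. At $x=x_0$ every term on the left of (7) is therefore non-negative, and one of them is $c_{e_0}C_{e_0}V_{x_0}$. Consequently $0\le V_x\le1$ for all $x$.

Multiply (7) by $h$, integrate against $\rho^x$, and sum over $x$. This gives

$$\sum_{e=(x,y,j)}c_e(\rho^x-\rho^y)\big(C_eh\,(V_x-V_y)\big)=c_{e_0}(\rho^{x_0}-\rho^{y_0})(C_{e_0}h).\tag{8}$$

Thus the bounded direction $hV$ isolates the violated constraint.

Put $\gamma=\log(1+K^{-2})$ and $\alpha=K\gamma\in[1/(2K),1/K]$. Update the metric by

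$$\log p_x\leftarrow\log p_x+g_x,\qquad g_x=\sigma\gamma h\lfloor KV_x\rfloor .$$

Then $|g_y-g_x|\le\alpha$, and $g_y-g_x$ differs from $\sigma\alpha h(V_y-V_x)$ by at most $\gamma$. By (4), the increase in $\mathcal L_e$ is at most

$$(\rho^x-\rho^y)\big(C_e(g_y-g_x)\big)+\alpha^2\mathcal L_e .$$

Concavity of $\Theta$, together with (5), (6) and (8), bounds the increase in $\Phi$ by

$$-\alpha\beta+\gamma B+\alpha^2B\le-\alpha\beta/2\le-B/K^2 .$$

Since $\Phi\ge0$, after at most $K^2$ steps we reach a metric for which (6) never holds. This metric satisfies $\Phi\le B$ and $|\log p_x|\le K$.

*3) Verification of balance:* Let $e=(x,y,j)$ with $|j|\le T-k$. Convexity gives $\ell(u)\le\ell(u-k\log4)+2k\ell'(u)$. Applying this to both terms of $\mathcal L_e$, we obtain

$$\mathcal L_e\le2km_e+2^{-k}\big(\mathcal L_{(x,y,j-k)}+\mathcal L_{(x,y,j+k)}\big)\le2km_e+\tau .$$

Since (6) fails, $|(\rho^x-\rho^y)(C_eh)|\le2k\beta(m_e+\tau)$ for all $h\in\mathcal H_{r+1}$.

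If $\lambda$ is within a factor of two of such a value $4^j$, then $C_{xy\lambda}/C_e$ is a ratio of linear functions of $p$, with values in $[1/\sqrt2,\sqrt2]$. By (F), inequality (3) holds on $\mathcal H_r$ with constant $4k\beta=\delta$. For all remaining $\lambda$,

$$(\rho^x+\rho^y)(C_{xy\lambda})\le2e^{2K}\min(\lambda,1/\lambda)^{1/2}\le\delta\tau,$$

so (3) is immediate. The case $x>y$ follows from $C_{xy\lambda}=C_{yx(1/\lambda)}$.

For each $z$ and $x<y$, some $4^j$ with $|j|\le T$ is within a factor of two of $p_x(z)/p_y(z)$. For that edge, $C_e(z)\ge\frac13\sqrt{p_x(z)p_y(z)}$. Hence $(\rho^x+\rho^y)(\sqrt{p_xp_y})\le3\sum_em_e\le3B$, which proves the bound on $U$.

*4) Circuit size:* At every stage, $p_x(z)$ is an integer power of $1+K^{-2}$, with exponent at most $K^3$ in absolute value. These numbers can be written over a common denominator with polynomially many bits.

Each step uses one member of $\Psi$ and at most $r+1$ affine inequalities in $p$. Each inequality is a linear threshold function of the bits of $p$. A threshold function of $m$ bits can always be realized with integer weights of $O(m\log m)$ bits [20], so real coefficients cause no difficulty.

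The constants $c_e$ are dyadic numbers of polynomial length, and are stored in the circuit. The system (7) has rational coefficients of polynomial length, and can be solved exactly in polynomial time. Each of the at most $K^2$ steps therefore has polynomial size. ∎

### C. From one letter to a block

*Proof of Lemma 3.2:* Fix $w$ and $\phi$, and write $\mathcal E=\mathcal E_w(\phi)$ and $\tau'=\tau(MU)^N$. For $\xi=(a,\boldsymbol x)$ in the support of $w$, put

$$q_\xi(z_1^n)=w(\xi)\prod_tp_{x_t}(z_t).$$

The measure with density $q_\xi$ relative to $\bigotimes_t\rho^{x_t}$ is $w(\xi)P_{\boldsymbol x}$.

For $I\subset\{1,\dots,n\}$, let $Q^I_\xi$ be the sum of $q_{\xi''}$ over all $\xi''$ whose word agrees with $\boldsymbol x$ on $I$, whatever its label. Grouping words by their restriction to $I$ shows that

$$\sum_\xi q_\xi/Q_\xi^I\le M^{|I|}.\tag{9}$$

For an ordered pair $\xi=(a,\boldsymbol x)$, $\xi'=(a',\boldsymbol x')$ and $0\le j\le n$, define

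$$R_I=\frac{q_\xi q_{\xi'}}{Q^I_\xi+Q^I_{\xi'}},\qquad\nu_j=\rho^{x_1}\otimes\cdots\otimes\rho^{x_j}\otimes\rho^{x'_{j+1}}\otimes\cdots\otimes\rho^{x'_n}.$$

For a family $H=(H_a)_{a\in\mathsf A}$ of functions on $\mathsf Z^n$, set

$$G_{I,j}(H)=\sum_{\xi,\xi':\,a\ne a'}\nu_j(R_IH_a),\qquad S_i=\tau'+2\max_{|I|\le i,\ 0\le j\le n}G_{I,j}(1).$$

The numbers $S_i$ are finite, and are constant for $i\ge n$.

*1) Exchanging one coordinate:* Suppose that each $H_a$ belongs to $\mathcal H_r$ as a function of any one coordinate, when the others are fixed. We claim that

$$|G_{I,j}(H)-G_{I,j'}(H)|\le n\delta S_{i+1}\qquad\text{for }|I|\le i\text{ and all }j,j'.\tag{10}$$

It suffices to bound $|G_{I,t}(H)-G_{I,t-1}(H)|$ by $\delta S_{i+1}$. Pairs with $x_t=x'_t$ contribute nothing to this difference.

For any other pair write $x=x_t$, $y=x_t'$ and $I'=I\cup\{t\}$, and fix all observations except $z_t$. There are positive constants $b,b',D,D'$ such that

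$$q_\xi=bp_x,\qquad q_{\xi'}=b'p_y,\qquad Q_\xi^{I'}=Dp_x,\qquad Q_{\xi'}^{I'}=D'p_y .$$

Consequently

$$R_{I'}=\frac{bb'}{\sqrt{DD'}}\;C_{xy(D'/D)} .$$

The quotient $R_I/R_{I'}$ is a ratio of linear functions of $p(z_t)$, with values in $[0,1]$. By (F) and (3),

$$\big|(\rho^x-\rho^y)(R_IH_a)\big|\le\delta\Big[(\rho^x+\rho^y)(R_{I'})+\tau\frac{bb'}{\sqrt{DD'}}\Big].$$

Integrate over the other coordinates and sum over pairs. The first term in brackets contributes at most $G_{I',t}(1)+G_{I',t-1}(1)$.

For the second term, let $\bar w$ be the marginal of $w$ on $\mathsf X^n$. Since $D\ge\bar w(\boldsymbol x)\prod_{l\ne t}p_{x_l}(z_l)$, and similarly for $D'$,

$$\frac{bb'}{\sqrt{DD'}}\le\frac{w(\xi)w(\xi')}{\sqrt{\bar w(\boldsymbol x)\bar w(\boldsymbol x')}}\prod_{l\ne t}\sqrt{p_{x_l}(z_l)p_{x'_l}(z_l)} .$$

Each factor in the product has integral at most $U$. The second term therefore contributes at most

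$$\tau U^{n-1}\Big(\sum_{\boldsymbol x}\sqrt{\bar w(\boldsymbol x)}\Big)^2\le\tau U^{n-1}M^n\le\tau' .$$

This proves (10).

*2) Closing the estimate:* Take $H_a=\mathbb I\{\phi=a\}$ and $|I|\le i$. Each term of $G_{I,n}(1-H)$ is an integral against $w(\xi)P_{\boldsymbol x}$ over the error event $\{\phi\ne a\}$. Summing over $\xi'$ by means of (9) gives $G_{I,n}(1-H)\le M^i\mathcal E$.

Similarly, each term of $G_{I,0}(H)$ is an integral against $w(\xi')P_{\boldsymbol x'}$ over $\{\phi=a\}\subset\{\phi\ne a'\}$. Summing over $\xi$ gives $G_{I,0}(H)\le M^i\mathcal E$.

Applying (10) once to the constant family $1$ and once to $H$, we obtain

$$G_{I,j}(1)\le G_{I,n}(1-H)+G_{I,0}(H)+2n\delta S_{i+1}\le2M^i\mathcal E+2n\delta S_{i+1}.$$

Hence

$$S_i\le4M^i\mathcal E+\tau'+4n\delta S_{i+1}.$$

The sequence $S_i$ is bounded and $4n\delta M\le\frac12$. Iteration therefore yields

$$S_1\le\sum_{i\ge1}(4n\delta)^{i-1}(4M^i\mathcal E+\tau')\le8M\mathcal E+2\tau'.\tag{11}$$

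*3) Comparison of the two rules:* Let $\phi'$ take values in $\mathsf A\cup\{\bot\}$, and put $Q_\bot=0$. Suppose that the family $H_a=\mathbb I\{\phi'=a\}$, $a\in\mathsf A$, satisfies the hypothesis of (10). Since $R_\emptyset=q_\xi q_{\xi'}/(2Q)$,

$$2G_{\emptyset,n}(H)=\mathsf E\big[\mathbb I\{\phi'=A\}(1-Q_{\phi'}/Q)\big],$$

$$2G_{\emptyset,0}(H)=\mathsf E\big[\mathbb I\{\phi'\ne A\}\,Q_{\phi'}/Q\big].$$

Subtracting, and using (10) and (11), gives

$$\big|\mathsf P\{\phi'=A\}-\mathsf E[Q_{\phi'}/Q]\big|\le2n\delta S_1\le\Delta:=\frac\varepsilon6(\mathcal E+\tau').\tag{12}$$

Let $g=\max_aQ_a/Q$. Taking $\phi'=\phi$ in (12) shows that $\mathsf E[1-g]\le\mathcal E+\Delta$.

Next put $\eta=\varepsilon/4$. Let $\phi'=\phi_w^{\rm MM}$ when $g>\eta$, and $\phi'=\bot$ otherwise. To check that (12) applies, fix all observations but one, so that $Q_a=\sum_xb_{ax}p_x$ with $b_{ax}\ge0$. Call $a$ a *contender* if $b_{ax}>\eta\sum_{a'}b_{a'x}$ for some $x$. There are at most $M/\eta$ contenders, and every other label satisfies $Q_a\le\eta Q$ for all $p$.

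The event $\{\phi'=a\}$ is thus defined by the inequality $Q_a>\eta Q$, together with one comparison against each other contender. Its indicator belongs to $\mathcal H_r$, as required.

Since $1-g\,\mathbb I\{g>\eta\}\le(1-g)/(1-\eta)$, we conclude from (12) that

$$\begin{aligned}\mathcal E_w(\phi_w^{\rm MM})&\le1-\mathsf P\{\phi'=A\}\le\frac{\mathcal E+\Delta}{1-\eta}+\Delta\\&\le(1+\varepsilon/3)\mathcal E+3\Delta\le(1+\varepsilon)\mathcal E+\tau'.\qquad∎\end{aligned}$$

### D. Balance from training data

With bounded likelihood ratios, balance follows from the standard least-squares iteration of [9], [10].

*Proof of Prop. 2.3:* Take $r$ and $\delta$ from Lemma 3.2, and put $\beta=1/\lceil\kappa^4/\delta\rceil$. Let $\bar\pi=M^{-1}\sum_x\pi^x$ and $p_x^*=d\pi^x/d\bar\pi\in[1/\kappa,\kappa]$. We first show that it suffices to find a metric with values in this interval such that

$$|\pi^x(h)-\bar\pi(p_xh)|\le\beta\qquad\text{for all }x\in\mathsf X,\ h\in\mathcal H_{r+2}.\tag{13}$$

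Write $D=(1+\lambda)/(p_x+\lambda p_y)$, so that $C_{xy\lambda}$ is a constant multiple of $p_xp_yD$. The functions $p_xD$ and $p_yD$ are ratios of linear functions of $p$, with values in $[\kappa^{-2},\kappa^2]$. For $h\in\mathcal H_{r+1}$, (F) and (13) show that $\pi^x(p_yDh)$ and $\pi^y(p_xDh)$ are both within $\kappa^2\beta$ of $\bar\pi(p_xp_yDh)$. Also $\pi^x(p_yD)+\pi^y(p_xD)\ge2\kappa^{-2}$. Thus $p$ is $(r+1,\delta,0)$-balanced, and Lemma 3.2 gives the conclusion.

To obtain (13), start from $p\equiv1$. In each round, use fresh examples to estimate $\pi^x(h)$ within $\beta/(8\kappa)$, for all $x$ and all $h\in\mathcal H_{r+3}$. By (F), this estimates each difference in (13) within $\beta/4$. If every estimated difference is at most $3\beta/4$ in absolute value, stop; then (13) holds.

Otherwise, some estimate exceeds $3\beta/4$ in absolute value. The corresponding true difference has the same sign $\sigma$, and exceeds $\beta/2$ in absolute value. Replace $p_x$ by $p_x+\sigma\beta h/2$, truncated to $[1/\kappa,\kappa]$. This reduces $\sum_x\bar\pi((p_x^*-p_x)^2)$ by at least $\beta^2/4$, so there are at most $4M\kappa^2/\beta^2$ updates. All values of $p$ are multiples of $\beta/(2\kappa)$, and the circuit size is bounded as in Lemma 3.1.

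Given the earlier rounds, $\mathcal H_{r+3}$ is a fixed countable class. By Sauer's lemma its VC dimension is $d'=O(d+Mr\log r)$. For such a class, $O((d'+\log(1/\zeta'))/u^2)$ examples estimate all means within $u$, with probability at least $1-\zeta'$ [21]. A union bound over letters and rounds completes the proof. ∎

## IV. CONCLUSIONS

On a memoryless channel with finitely many inputs, the additive form used by the statistical SVM and the mismatched decoder is nearly optimal among rules of bounded complexity. After a polynomial increase in circuit size, one metric attains the error probability of all such rules within a factor $1+\varepsilon$ and an additive term $e^{-L}$. This holds for all codes and priors up to a prescribed length.

Several questions remain:

(i) The exponent $c$ in Theorem 2.1 has not been optimized, and the best dependence on $M$, $N$ and $L$ is unknown.

(ii) Theorem 2.1 is an existence result, and Prop. 2.3 bounds only the number of examples. It would be useful to extract the metric in polynomial time from one given decoder.

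(iii) Prop. 2.4 leaves open whether lists of fixed size $k$ can be handled with overhead $(MNL/\varepsilon)^{O(k)}$.

## REFERENCES

[1] D. Huang, J. Unnikrishnan, S. Meyn, V. Veeravalli, and A. Surana, "Statistical SVMs for robust detection, supervised learning, and universal classification," in *Proc. IEEE Information Theory Workshop*, 2009.

[2] J. Unnikrishnan, D. Huang, S. Meyn, A. Surana, and V. Veeravalli, "Universal and composite hypothesis testing via mismatched divergence," *IEEE Trans. Inform. Theory*, vol. 57, 2011.

[3] E. Abbe, M. Médard, S. Meyn, and L. Zheng, "Finding the best mismatched detector for channel coding and hypothesis testing," in *Proc. Information Theory and Applications Workshop*, 2007.

[4] N. Merhav, G. Kaplan, A. Lapidoth, and S. Shamai, "On information rates for mismatched decoders," *IEEE Trans. Inform. Theory*, vol. 40, 1994.

[5] I. Csiszár and P. Narayan, "Channel capacity for a given decoding metric," *IEEE Trans. Inform. Theory*, vol. 41, 1995.

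[6] H. Bourlard and N. Morgan, *Connectionist Speech Recognition: A Hybrid Approach*. Kluwer, 1994.

[7] N. Shlezinger, N. Farsad, Y. C. Eldar, and A. J. Goldsmith, "ViterbiNet: A deep learning based Viterbi algorithm for symbol detection," *IEEE Trans. Wireless Commun.*, vol. 19, 2020.

[8] N. Merhav, "Universal decoding for arbitrary channels relative to a given class of decoding metrics," *IEEE Trans. Inform. Theory*, vol. 59, 2013.

[9] L. Trevisan, M. Tulsiani, and S. Vadhan, "Regularity, boosting, and efficiently simulating every high-entropy distribution," in *Proc. CCC*, 2009.

[10] Ú. Hébert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum, "Multicalibration: Calibration for the (computationally-identifiable) masses," in *Proc. ICML*, 2018.

[11] C. Marcussen, A. Putterman, and S. Vadhan, "Characterizing the distinguishability of product distributions through multicalibration," in *Proc. CCC*, 2025.

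[12] C. Dwork and P. Tankala, "Efficient and private property testing via indistinguishability," arXiv:2511.03653.

[13] J. P. Steinberger and Z. Zhang, "Products of distinguisher hulls," arXiv:2611.26169.

[14] N. Geier, "A tight computational indistinguishability bound for product distributions," in *Proc. TCC*, 2022.

[15] J. J. Meyer, A. Raza, J. Rizzo, L. Leone, S. Jerbi, and J. Eisert, "Computational relative entropy," arXiv:2509.20472.

[16] L. Hu and S. Vadhan, "Generalized and unified equivalences between hardness and pseudoentropy," arXiv:2507.05972.

[17] S. Zhao, M. P. Kim, R. Sahoo, T. Ma, and S. Ermon, "Calibrating predictions to decisions: A novel approach to multi-class calibration," in *Proc. NeurIPS*, 2021.

[18] P. Gopalan, L. Hu, M. P. Kim, O. Reingold, and U. Wieder, "Loss minimization through the lens of outcome indistinguishability," in *Proc. ITCS*, 2023.

[19] P. G. Doyle and J. L. Snell, *Random Walks and Electric Networks*. Mathematical Association of America, 1984.

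[20] S. Muroga, *Threshold Logic and Its Applications*. Wiley, 1971.

[21] M. Anthony and P. L. Bartlett, *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.
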